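# Solving Blind Robust POMDPs up to a Small Change of the Uncertainty Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The reachability value of a probabilistic automaton cannot be approximated, and robust POMDPs (RPOMDPs) inherit this barrier. We ask whether it survives when an algorithm may enlarge the uncertainty sets by an arbitrarily small relative amount, without adding transitions.

For the best-case value it does not. For every probabilistic automaton, and every RPOMDP with a blind agent, one can compute a number that lies, up to any precision, between the value and the best-case value of the enlarged model. No structural assumption is needed. For the worst-case value the barrier survives, even if the algorithm may choose any radius in a fixed interval.

## 1 Introduction

Robust POMDPs replace exact transition probabilities by uncertainty sets. Latha et al. [1] relate them to partially observable stochastic games, and find that all quantitative problems with partial observation are undecidable. The obstacle already appears for a blind agent and exact probabilities, that is, for probabilistic automata. Their value cannot even be approximated [2, 3].

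However, the radius of an uncertainty set is usually a statistical estimate. An answer for a slightly different radius would often be just as useful. We determine whether this freedom restores computability for blind agents.

**Our Contributions.**

1. **The best-case value is computable up to drift** (Theorem 3.1). It can therefore be approximated within δ at all but at most 1/δ radii. For probabilistic automata with ω-regular objectives, every upper bound that survives some drift can be certified.
2. **The worst-case value is not** (Theorem 4.1). It remains inapproximable across any fixed gap between two positive radii.

| Blind agent, reachability | Best case | Worst case |
|---|---|---|
| Exact model | Inapproximable [2, 3] | Inapproximable [2, 3] |
| Gap in the radius | **Computable** | **Inapproximable** |

**Related Work.** Earlier positive results restrict the model, for example to leaktight automata [4], revealing POMDPs [5] or posterior-deterministic POMDPs [6]. Fijalkow et al. [7] show that the value 1 problem stays undecidable when probabilities are changed once and for all. Our perturbations vary over time, as in the dynamic semantics of [1, 8].

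Seeking decidability up to perturbation follows work on hybrid systems and real arithmetic [9, 10]. The closest technical predecessor is the approximate comparison of distance automata by Colcombet and Daviaud [11], and Lemma A.3 adapts their use of factorization forests [12]. Lemma A.1 refines the classical biasing of semi-random sources [13]. Appendix C is in the spirit of the decomposition–separation theorem [14]. Section 4 uses the comparison of survival probabilities from [2], and forces pure strategies as in [15].

## 2 Model Definition and Preliminaries

**Blind RPOMDPs.** A model 𝓜 has finitely many states and actions, and an initial state. Each state–action pair has a polytope of successor distributions with rational vertices. The agent's strategy is a sequence of action distributions. At each step the environment sees the history and the action, and picks a distribution from the polytope. If all polytopes are singletons, 𝓜 is a *probabilistic automaton*.

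The worst-case value is Val⁻ = sup inf of the probability of the objective, and the best-case value is Val⁺ = sup sup. Unless stated otherwise, the objective is to reach an absorbing target.

**Problem.** The model 𝓜^ε allows every distribution q such that (1−ε)p ≤ q ≤ (1+ε)p for some p in the original polytope. We want to compute a number between the values at two different radii.

By backward induction, Val⁺(𝓜) is the value of the automaton whose letters consist of an action and one vertex per state. Its finite-horizon values are computable and increase to Val⁺(𝓜).

**Plans.** Fix an automaton with n states and least positive probability p₀. An *r-helper* multiplies transition probabilities by history-dependent factors in [e^(−r), e^r], keeping them distributions. An *r-plan* is the transition matrix of a finite word under an r-helper, or a limit of such matrices.

Plans are closed under products. Let 𝒮 be the compact semigroup of matrices that are r-plans for every r > 0.

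## 3 Computing the Best-Case Value up to Drift

**Theorem 3.1.**

(a) Given a blind RPOMDP 𝓜 and rationals ε, δ ∈ (0,1), one can compute v with

Val⁺(𝓜) − δ ≤ v ≤ Val⁺(𝓜^ε).

(b) Given a probabilistic automaton 𝓜 and a parity objective, one can enumerate upper bounds on its value whose infimum is at most Val⁺(𝓜^ε) for every ε > 0.

**Key Challenge and Our Solution.** A long word can accumulate events of tiny probability on several nested time scales. Shortening it changes the ratios between these probabilities, and these ratios determine the value. We show that an arbitrarily weak helper can pay for the changes. To avoid explicit bounds on the scales, we work with words of nonstandard length.

### 3.1 Step 1: Reduction to Nonstandard Words

Let ZC be Zermelo set theory with choice, which holds in V_(ω+ω). Let 𝔐 be *any* ℵ₁-saturated model of ZC. It need not satisfy the same sentences as the real world.

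Objects definable in 𝔐 are *internal*, and real-world objects are *standard*. "Finitely many" always means a standard number. We write st for standard part and identify standard reals with representatives in 𝔐.

The notation x ≪ y, or x = o(y), means that x/y is infinitesimal. The constants in O, Ω and ≍ are standard. We use two principles.

- *Overspill:* an internal property of all infinite integers holds for all large standard integers.
- *Saturation:* an internal set covered by countably many internal sets is covered by finitely many of them.

Step 2 proves that the matrix M of every finite word of 𝔐 satisfies

**(A)** st M ∈ 𝒮.

*Proof of Theorem 3.1 from (A).* Replace 𝓜 by its automaton, and let u > Val⁺(𝓜^ε) be rational. We claim that ZC proves that the value of 𝓜 is at most u. Otherwise, by the completeness theorem, some ℵ₁-saturated model contains a word accepted with probability above u. Then (A) gives Val⁺(𝓜^ε) ≥ u, a contradiction.

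Now enumerate the upper bounds u provable in ZC and the finite-horizon values v of 𝓜^ε. Stop when u ≤ v + δ. This proves (a).

For (b), we prove the same claim for an infinite word of 𝔐. Extend the automaton to record the least priority seen since the start of a factor. Ramsey's theorem in 𝔐 gives times t₀ < t₁ < … such that the extended matrices of all factors [t_a,t_b] lie within a fixed infinitesimal of each other.

Their standard part E is idempotent. Hence the least priority seen from t_a onwards has the same law for all a ≥ 1, up to that infinitesimal. So does the least priority seen infinitely often. The standard process that runs the prefix and then repeats E has the same law.

By (A), the prefix and E are limits of finite plans. Concatenating approximations with summable errors gives Val⁺(𝓜^ε) ≥ u. ∎

### 3.2 Step 2: Realizing Nonstandard Words by Plans

To prove (A) by induction, we must also reproduce infinitesimal entries.

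**Compressions.** Let Σ be a finite set of internal numbers ≥ 1. A *K-compression* of Σ assigns to each a ∈ Σ a standard number â, with 1̂ = 1. For all a, b ∈ Σ ∪ {1}, the ratios a/b and â/b̂ must agree within a factor 1+1/K, or both exceed K, or both be below 1/K.

Thus finite ratios are preserved, and infinite ratios become arbitrary large ones. If Σ ⊆ Σ′ and K′ is large enough, every K′-compression of Σ extends to a K-compression of Σ′.

**Realizability.** Let N be an internal nonnegative matrix and s a state. Let g ≥ 0 and f be standard vectors with |f| = O(g) and Ng(s) > 0. Define the *cost* and the *log-ratios* by

L = −log Ng(s), ρ(x,v) = log N(x,v) + L.

Fix an infinite number ω, the *resolution*. An entry is *negligible* if −log N(x,v) ≫ |L|+ω. The *profile* consists of ω, |L|+ω, and the numbers |ρ|+ω of the other entries. A compression of the profile sends u = L or u = ρ to û, by scaling u with the same factor as |u|+ω.

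A plan P *achieves* a compression with tolerance η if it vanishes on negligible entries and

- |log Pg(s) + L̂| ≤ η(|L̂|+ω̂),
- log(P(x,v)/Pg(s)) ≤ ρ̂(x,v) + η(|ρ̂(x,v)|+ω̂) on the other entries,
- Pf(s) ≥ −η·Pg(s).

We call N *realizable at (s,g,f)* if, for all standard r, η > 0, there is K such that every K-compression is achieved by an r-plan with tolerance η. Realizability survives increasing ω. It also survives multiplying N on the right by a matrix of 𝒮, with g and f pulled back through that matrix.

Suppose |L| = O(τ). We call N *coarse* at scale τ if it is realizable with f = 0 and resolution τ. Equivalently, for all r, η and all large standard t, some r-plan satisfies

P(x,v) ≤ exp(t·st(log N(x,v)/τ) + ηt), Pg(s) ≥ exp(−t·st(L/τ) − ηt).

"At (s,u)" means that g is the indicator of u and f = 0.

**Proposition 3.2** (Proof in Appendices A–D). The matrix M of every finite word of 𝔐 satisfies (A) and

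**(B)** M is realizable, at every resolution, at every (s,g,f) with Mf(s) ≥ −o(1)·Mg(s).

**Proof outline.** We use downward induction on the rank k of st M. The word splits into factors covered by induction and windows in which k classes of states mix quickly and rarely exchange mass (Appendix C). A rare exchange is reproduced by following one path while the helper favours it (Appendix B). Repeating such exchanges gives first (A) and then (B) (Appendix D).

**Consequences.** For a rational radius ϱ ∈ (0,1), we have (𝓜^ϱ)^ε ⊆ 𝓜^(ϱ+2ε). So Theorem 3.1 gives upper bounds converging to the right limit of the monotone function ϱ ↦ Val⁺(𝓜^ϱ). Together with finite-horizon lower bounds, they approximate Val⁺(𝓜^ϱ) within δ unless the function jumps by at least δ at ϱ. There are at most 1/δ such radii.

Part (a) also applies to arbitrary RPOMDPs when the agent uses a deterministic controller with a given number of memory states and a clock. Such a controller is a blind agent whose actions are update tables.

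## 4 The Worst-Case Value Stays Inapproximable

**Theorem 4.1.** Fix rationals 0 < ε₁ < ε₂ < 1 and δ ∈ (0,1). From a two-counter machine one can construct a probabilistic automaton 𝓜 such that

- Val⁻(𝓜^(ε₂)) ≥ 1−δ if the machine halts;
- Val⁻(𝓜^(ε₁)) ≤ δ otherwise.

*Proof.* First consider pure strategies. The word consists of rounds, in which a trajectory becomes *good*, *bad* or *idle*. Bad is absorbing. At the end of a round, good trajectories enter the target with probability δ/4, and the remaining good and idle ones restart.

The *score* of a round is P(good) − P(bad). It suffices to arrange two properties.

- If the machine does not halt, every round has score at most 0 against some ε₁-environment.
- If it halts, some round has P(good) bounded below and P(bad) ≤ δ²(1−ε₂)P(good)/4 against all ε₂-environments.

Below, a trajectory that fails to survive becomes idle.

**Comparisons.** To test x < y for two letter counts, split evenly into two copies. The first survives each unit of x with probability q and then becomes good. The second survives each unit of y with probability q and then becomes bad.

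If x ≥ y, the unperturbed score is at most 0. If y = 2x > 0, then P(bad)/P(good) is as small as desired against every ε₂-environment, once q is small. Write x ≈ y for the two tests x < 2y and y < 2x.

**Choices.** Put z = (1−ε₂)/8. Choose an integer C with (1−ε₁)^C ≤ 2z, and put ζ = z^C. A *choice gadget* reads a^K b^(K′) and starts by splitting evenly into three copies.

The third copy survives each a with probability z and then becomes bad. The other two survive each a with probability 1/2, and then split evenly into a main copy and a penalty copy. These survive each b with probability ζ and 2zζ respectively. Penalty survivors become bad. The two main copies enter two different continuations.

An ε₁-environment can suppress either branch during a^K. That branch then reaches its continuation with probability ((1−ε₁)/2)^K ζ^(K′)/6. If K ≥ CK′, this is at most the penalty of the other branch. Otherwise it is at most z^K/3, the loss of the third copy. So if either continuation can be held to score 0, so can the gadget.

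Conversely, suppose both continuations have P(good) bounded below. Taking K′ large, and then K much larger, makes the gadget's own losses an arbitrarily small fraction of P(good) against every ε₂-environment.

**Counters.** A *chain* is a sequence of blocks of lengths u₁,…,u_v with u_i ≈ 4u_(i+1) and u_v = 4. Thus 2^v ≤ u₁ ≤ 8^v.

A *tower* of height 0 is a block of length 100. A tower of height h+1 is a chain of v blocks, followed by a tower of height h whose first block has length ≈ v. The first block of a tower of height h has length in [m_h,M_h], where

m₀ = M₀ = 100, m_(h+1) = 2^(m_h/2), M_(h+1) = 2^(6M_h).

By induction m_(h+1) ≥ 24M_h. So two towers whose first blocks satisfy ≈ have exactly the same height.

A round must list a halting computation, with counters written as heights of towers. The main trajectory checks the syntax, the control states and the zero tests, and becomes good or bad accordingly. All other conditions are comparisons within a tower or between towers of consecutive configurations. For an increment or decrement, the first chain of the taller tower is skipped. Each comparison branches off the main trajectory through a choice gadget.

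If the machine does not halt, some check fails and the environment steers towards it. If it halts, write its computation with equality in every ≈. Then choose the gadget lengths from last to first.

**Randomization.** Require each letter to be played R times, a mismatch being bad. In a group of R steps, let a be the letter most likely to be repeated throughout, and let b ≠ a. By the AM–GM inequality, mixtures of a and b are at least 2^R−2 times as likely as b^R. For large R, departures from the most likely word therefore add at most δ/2 to the value. ∎

**Concluding Remarks.** For blind agents, slack in the radius removes the barrier to best-case analysis but not to worst-case synthesis. Our algorithm searches for proofs and has no complexity bound. Observing agents with unbounded memory remain open, as do matching lower bounds for parity objectives.

# Appendix

## A Boosting and Rescaling

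**Lemma A.1 (Boosting).** Let r ≤ 1/2 and χ = rp₀/10. Let P be an r-plan with q = P(s,F) > 0, and let 1 ≤ β ≤ q^(−χ). On the same words there is a 2r-helper whose row P̃ from s satisfies

- P̃(v) ≥ βP(s,v) for v ∈ F;
- P̃(v) ≤ (1+r)βP(s,v) and P̃(v) ≤ 4P(s,v)^(1−χ) for all v.

*Proof.* By taking limits, it suffices to treat finite words. Let q_t be the conditional probability of ending in F. Define a density martingale with D₀ = 1. If D_t < min(β, 2(q_t/q)^χ), multiply it by 1−χ+χq_(t+1)/q_t. Otherwise leave it unchanged.

These factors lie in [1−χ, 1+r/5] and are at least (q_(t+1)/q_t)^χ. Also (q_(t+1)/q_t)^χ ≤ 2. With q* = max q_t, induction gives

min(β, (q_t/q)^χ) ≤ D_t ≤ (1+r)·min(β, 2(q*/q)^χ).

The last claim follows by integrating the maximal inequality P(q*/q ≥ x) ≤ 1/x. ∎

**Lemma A.2 (Products).** Let N₁ be coarse at (s,u) at scale τ. Let N₂ be realizable at (u,g,f) with resolution ω ≤ τ and cost O(τ). Suppose all entries are at most e^(o(τ)), and

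N₁N₂g(s) ≤ e^(o(τ))·N₁(s,u)·N₂g(u).

(a) N₁N₂ is coarse at (s,g,0).

(b) Suppose also that ω ≪ τ and that N₂ has cost Ω(τ). For any sufficiently large ω′ = o(τ), replace row s of N₁N₂ by

N₁(s,u)N₂(u,·) + e^(−ω′)(N₁N₂)(s,·).

The result is realizable at (s,g,f) with resolution ω.

*Proof.* For (a), multiply the plans.

For (b), also boost by e^(η₂τ̂) the trajectories that start in s and are in u between the two plans. Lemma A.1 permits this for small η₂. Take the tolerances of both plans much smaller than η₂.

The boosted trajectories keep the ratios of row u up to a factor 1+r. Relative to them, all other contributions to row s lose a factor e^(η₂τ̂/2). This covers the factor e^(−ω′), and makes their g-weight an arbitrarily small fraction of the total. ∎

For the next lemma, each letter has a *size* ≥ 1, a weight a, and an n×n cost matrix C. The weight and the finite costs lie between 0 and C₀ times the size. Sizes and weights add along words, and cost matrices multiply in the min-plus semiring.

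A morphism to a finite semigroup 𝒯 gives each word a *type*, which determines its finite entries. A word u of size |u| is *(η,D)-scalable* if, for every λ ∈ (0,1], some word u′ of the same type satisfies

||u′| − λ|u|| ≤ E, a(u′) ≤ λa(u)+E, C_(u′) ≥ λC_u − E, where E = ηλ|u|+D.

**Lemma A.3 (Rescaling).** If all letters are (0,D₀)-scalable, then all words are (η,D)-scalable. Here D is given by an explicit recursion in n, C₀, D₀, |𝒯| and η.

*Proof.* By Simon's theorem [12], every word has a factorization tree of height at most 9|𝒯|. Each inner node is binary, or has children that all share one idempotent type. At a binary node, D doubles.

Consider an idempotent node u whose children are (η,D)-scalable, and fix a large integer q. Cut after every q-th child, choosing the offset so that the children adjacent to cuts have total size at most 2|u|/q. The resulting *chunks* are (η,qD)-scalable. Group them into at most 2q+3 segments, each a single chunk or a run of inner chunks of total size at most |u|/q.

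The finite entries of the idempotent type form a transitive relation. For each strongly connected component Z, let d_Z(c) be the least cost of c between states of Z. This quantity is superadditive. For x, v ∈ Z and an inner chunk c, the cost C_c(x,v) exceeds d_Z(c) by at most C₀ times the size of its first and last children.

Rescale single chunks by λ. For a run, apply Carathéodory's theorem to the vectors (|c|, a(c), (d_Z(c))_Z). It expresses λ times their sum using at most n+2 chunks, with coefficients ν_c > 0. Replace the run by ⌊ν_c⌋ copies of each such chunk, and one copy rescaled by the fractional part when that is positive.

Now compare a path through the new word with a path through u that has the same states between segments. On runs that stay in one component, the estimate for d_Z applies. At most n other runs occur, and each costs at most C₀|u|/q in u. So u is (η+(n+2)C₀/q, 2(2q+3)(n+2)qD)-scalable. Choose q large and induct on the height. ∎

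**Lemma A.4 (Short words).** An internal product of O(τ) factors satisfying (A) and (B) is coarse at scale τ at every entry of cost O(τ).

*Proof.* Fix r and η. Group the factors into blocks of m, for a large standard m. Mark a most likely sequence of states between blocks. Its cost exceeds that of the entry by O(τ/m).

Describe each block by a *template*, consisting of rational lower bounds on all costs, possibly ∞, and a rational upper bound on the marked cost.

- If the marked cost is finite, (A) provides a template realized by a single plan. Give it size m.
- If the marked cost is infinite, Lemma A.2(a) provides a template, normalized by the cost, that is realized at every large size. Give it the cost plus m, rounded up, as its size.

Infinite costs are realized by exact zeros. Being at least as good as a block, up to η times the size, is an internal condition on the block. By saturation, finitely many templates cover all blocks. The resulting word of templates has size O(τ), with a constant independent of m.

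Apply Lemma A.3 inside 𝔐 with λ = t/τ. The weight is the marked cost, and types record the finite entries and the marked endpoints. The constant D is standard, so the output is a standard word.

Multiply its plans. Summing over intermediate states costs log n per letter, hence O(t/m) in total. All errors are O(ηt) when m and t are large. ∎

## B Following One Path through All Scales

Fix a word with factor matrices M_(ij), for 0 ≤ i ≤ j ≤ T. Let Ñ be an internal matrix of infinite cost L at (s,g,f), with M_(0T) ≤ e^(o(L))Ñ. We give a criterion for Ñ to be realizable. We may assume that Ñ > 0, |f| ≤ g ≤ 1 and ω ≪ √L.

Fix small standard κ and r ≤ κ. Let χ be as in Lemma A.1, and let η be a standard number much smaller than χ. For each state c, put Θ_c = ρ(s,c)+ηω or ρ(s,c)+3ηω, so that |Θ_c| ≥ ηω. Let w(c) = e^(−Θ_c), and define

G_j = M_(jT)g, W_j = M_(jT)w, h_j = G_j+W_j, ψ_j = M_(jT)(f+κg) − W_j.

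A *point* (j,x) has *depth* τ(j,x) = max(1, −log h_j(x)). The *weight* of a family of stopped paths is the expectation of h at their ends. Its *balance* is the expectation of ψ divided by the weight.

Since |ψ| ≤ 2h, we have the following *selection rule*. If a family of balance φ is partitioned, the parts of balance at least φ−1/τ carry at least a fraction 1/(5τ) of the weight.

A *junction* is a point of depth τ ≤ 2L/3 with ψ ≥ −h/√τ. The root (0,s) also counts as a junction, of depth L.

A *move* leads from a junction (j,x) of infinite depth τ to a junction (j′,x′) of infinite depth τ′ ≤ 2τ/3. It is a matrix N, realizable at (x,x′) with resolution τ′, whose negligible entries are zero and which satisfies

- **(M1)** N ≤ e^(o(τ))M_(jj′);
- **(M2)** −log N(x,x′) = τ−τ′+o(τ);
- **(M3)** N(x,v)h_(j′)(v) ≤ exp(o(τ′+τ(j′,v)))·N(x,x′)h_(j′)(x′) for all v.

A *final move* leads to time T. It is realizable at (x,g,f+2κg) with resolution min(ω,√τ), has cost τ+o(τ), and satisfies (M1). Its log-ratio at (x,c) is at most Θ_c+o(|Θ_c|).

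**Lemma B.1 (Descent).** Suppose that, for all choices of the constants, every junction of infinite depth has a move or a final move. Then Ñ is realizable.

*Proof.* Let B₀ be a large standard number. The letter C denotes absolute constants.

*Uniformity.* Each move has some K ≥ 1/η such that all its K-compressions are achieved with radius r and tolerance η. Fix one rational 9K-compression of it.

Call a candidate move *similar* if it has the same marked states, zero entries and signs, and admits this same 9K-compression. It must also satisfy the conditions above with η in place of o(1) and, unless final, end at depth at least B₀. Similarity is internal. Every 9K-compression of a similar move is a K-compression of the original, so it is achieved with tolerance Cη.

By saturation, finitely many similarity types cover all junctions above some standard depth. Follow non-final moves of these types from the root for as long as possible. This gives an internal chain, which ends with a final move or at a junction (j,x) of finite depth. In the second case, use st M_(jT) as the last matrix.

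For this we need st M_(jT) ∈ 𝒮. We assume it as part of the hypothesis, and verify it in both applications. For some standard K, every nonzero entry of a matrix starting at depth τ in the chain is at least e^(−Kτ).

*Labels.* Define labels z^c(u) ∈ [0,∞] backwards along the chain. At time T, put z^c(c) = 0 and z^c(u) = ∞ for u ≠ c. Across a matrix N from depth τ to depth τ′, put

z^c(u) = min_v [ −log N(u,v) + τ′·z′^c(v) ] / τ,

rounded down to a multiple of η and truncated at 0. For the last matrix, take τ′ = 0 and 0·∞ = ∞.

Depths fall geometrically, so finite labels are bounded by a standard Y. Hence there are finitely many labels. With H^c(u) = −log M_(jT)(u,c), condition (M1) gives

H^c(u) ≤ τ·(z^c(u)+Cη). (1)

*Building the plan.* Choose a standard B much larger than K, Y and 1/η. Call a junction *remote* if its depth differs by a factor at least B from each of 1, ω, L and the |Θ_c|. Apart from finitely many moves, the chain consists of finitely many infinite stretches of remote junctions, each lying between two consecutive such numbers.

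Given a sufficiently accurate compression of the profile of Ñ, extend it to all numbers in the finitely many other moves. The two ends of each stretch then have compressed depths with a very large ratio.

Within a stretch, some pair of state and label repeats. Replace the stretch by a finite sequence of its own moves, with matching states and labels, that contains a cycle. Compress each of these moves accurately. Such a compression can be scaled up by any factor.

Let each move start at between 1 and 1+η times the depth at which the previous one ends. By choosing these factors and the number of repetitions of the cycle, we obtain every sufficiently large total ratio. So we can match the two ends.

Concatenate the plans of this finite chain. A trajectory is *marked* while it has been in the junction's state at every junction. In each plan, boost marked trajectories by the largest factor allowed in Lemma A.1.

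*Estimates.* Let t be the compressed depth of a junction. By backward induction, an unmarked trajectory in u ends in c with probability at most

exp(−t((1−Cη)z^c(u) − Cη)). (2)

A marked trajectory stays marked and collects g-weight

exp(−(1−χ ± Cη)t). (3)

At the root, (1) gives z^c(u) ≥ 1−ρ(u,c)/L−Cη. So (2) and (3) give the required bounds for rows other than s. Negligible entries have label ∞ and therefore vanish.

For row s, consider trajectories that lose their mark by entering v, in a move that ends at depth τ′. Suppose z = z^c(v) is finite. We have τ(j′,v) ≤ 1+|Θ_c|+H^c(v). So (M3) and (1) bound the log-ratio of v by

ρ_v ≤ Θ_c + τ′(z−1) + Cη(|Θ_c| + τ′(z+1)). (4)

The plan satisfies (4) with compressed values. Outside the stretches, this holds because we used one common compression. Inside a stretch there are three cases.

- If |Θ_c| ≤ τ′/B, then Θ_c is absorbed by the error term, before and after compression.
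- If Θ_c ≥ Bτ, the compressed inequality is trivial.
- If Θ_c ≤ −Bτ, then (4) forces the entry to be zero.

Boosting changes a log-ratio ρ to at most ρ−χ·max(ρ,0)+log 4. Let t′ be the compressed value of τ′. By (2) and (3), the contribution of these trajectories to c, relative to the marked g-weight, is at most

exp(Θ̂_c + Cχ|Θ̂_c| − χt′·max(1,z) + Cηt′(z+1)) ≤ exp(Θ̂_c + Cχ|Θ̂_c| − χt′/2).

The sum of e^(−χt′/2) over the chain is small when B₀ is large. The same estimate with Θ_c replaced by 0, for c in the support of g, shows that unmarked trajectories carry at most a fraction κ of the g-weight.

Finally, trajectories still marked at the last junction obey the required ratios and have f-weight at least −Cκ times their g-weight. For a final move, this holds by definition. At a junction of finite depth, it follows from ψ ≥ −h/√τ, which also gives W ≤ 3G.

Thus the compression is achieved with radius 2r and tolerance Cκ. ∎

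**Choosing an endpoint.** Suppose a family of balance φ ≥ −1/√τ−O(1/τ) is split into finitely many *items*. The depth τ_e of an item is computed from its average value of h. Merge all items whose G is not infinitesimal into one *final item*.

Call an item *good* if it has infinite depth and balance at least φ−1/τ_e, or if it is final and has balance at least −κ/10. Every other item has balance at most φ−Ω(1/τ_e). So a good item exists. Choose the heaviest one. Then

every item has weight at most O(τ_e) times that of the chosen item. (5)

A good final item has W-weight at most three times its G-weight. Its (f+2κg)-weight is therefore nonnegative.

**Lemma B.2 (One crossing).** Let (j,x) be a junction of infinite depth τ. Let (i,u) be a point of depth above τ/2 at which a factor satisfying (B) begins. Consider the paths from u through this factor that end at depth at most τ/2, and let V be their weight. Suppose that

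- their balance is at least −1/√τ−O(1/τ);
- M_(ji)(x,u)·V = e^(−τ+o(τ));
- M_(ji) is coarse at (x,u), and the rest of the word after the factor satisfies (A).

Then there is a move or a final move from (j,x).

*Proof.* Take the end states as items and choose an endpoint. If it has depth τ′ ≍ τ, use Lemma A.2(a). Otherwise the factor has cost Ω(τ), and we use Lemma A.2(b).

Conditions (M1) and (M2) are immediate. Condition (M3) follows from (5) for states of depth at most τ/2, and from (M1) and (M2) for the others. A good item of infinite depth is a junction. For the final item, multiply on the right by the standard part of the rest of the word. ∎

## C Slow Windows

Assume (A) and (B) for ranks above k, and let st M have rank k. At finite cost, (B) follows from (A) by taking the plan st M. In particular, single letters satisfy both statements.

Call letters and factors of rank above k *elementary*, and finite products of them *tame*. Cut the word greedily into shortest factors whose (k+1)-th exterior power has norm at most 1/2. Each such *child* consists of at most two elementary factors, and the remainder is elementary. A product of infinitely many children has rank k.

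A *slow window* is a factor divided into *blocks* of between m and 2m children, with m standard. At each block boundary j it has distinct *representatives* r₁(j),…,r_k(j) of k *classes*.

An *excursion* runs until it next meets a representative, where it *lands*. For i ≠ l, let a_j(i,l) be the probability that the excursion from r_i(j) lands in class l. The *leak* a_j is the sum of these numbers. We require:

- **(W1)** From any state, the next boundary state is a representative with probability at least 1/(2n).
- **(W2)** For j′ ≥ j, the chain goes from r_i(j) to r_i(j′), meeting no other class, with probability at least 1/(2n).
- **(W3)** The total leak is at most γ.

**Lemma C.1.** For every standard γ > 0, the word is a finite product of tame factors and slow windows.

*Proof.* The convex hull of the rows of M_(tT) increases with t. For any standard m, the word therefore splits into finitely many single children and intervals on which this hull moves by at most 1/m. By overspill, it suffices to prove (W1)–(W3) for such an interval when m is infinite and it has at least m children.

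In that case the standard part of the hull is a fixed polytope with k′ ≥ k vertices. Let V_i(t) be the set of states whose row is infinitely close to vertex i. By extremality and optional stopping, a chain started in V_i stays close to vertex i, except with infinitesimal probability.

So the standard part of each block has k′ rows with disjoint supports. Its rank is k. Hence k′ = k, every row is a convex combination of these rows, and all states of V_i have the same row.

Take r_i(j) to be the most likely state at j from a fixed initial state of V_i. Then (W1) and (W2) hold. By (W2), the total leak is at most 2n times the sum of the probabilities of ever changing class, which is infinitesimal. ∎

Let α_l(j,x) be the probability that the first representative met from (j,x), counting x itself, has class l.

**Lemma C.2 (Transport).** If γ is small, each slow window splits into finitely many blocks and *sections*. Each section has disjoint nonempty sets X₁,…,X_k with the following property.

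For every standard ξ > 0 there are standard q and ξ′ > 0 such that, whenever [j−q,j+q] lies in the section and has leak at most ξ′, the semigroup 𝒮 contains

- an *entry* matrix, sending each x to X_l with probability α_l(j,x) ± ξ;
- an *exit* matrix, sending each state of X_i to within ξ of the law at j of the chain started in r_i(j−q).

*Proof.* For tuples of sets, write X → Y if some matrix of 𝒮 maps each X_i surely into Y_i. This relation is transitive. By compactness there is a standard γ₀ ∈ (0,1) such that a map with error below γ₀ already implies X → Y.

Start at (j,x) and run q blocks with leak A, at distance q′ from the end of the window. By (W1) and Markov's inequality, we reach {α_i ≥ 1−ξ} with probability at least

α_i(j,x) − e^(−Ω(q)) − (A+e^(−Ω(q′)))/ξ. (6)

Put X_i(j) = {α_i(j,·) ≥ 1−γ₀/4} and γ = γ₀²/32. Then (6) gives a standard q₀ with X(j) → X(j+q) for q₀ ≤ q ≤ 2q₀, away from the end. The relation → is finite, hence internal. So induction in 𝔐 extends this to all q ≥ q₀.

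Along multiples of q₀, the tuple X(j) therefore changes its class of mutual reachability finitely often. Remove finitely many blocks around these changes and the ends. In each remaining section, all the X(j) are mutually reachable. Let X be one of them.

For entry, run q blocks and then map X(j+q) to X. For exit, use (6) and γ₀ to map X into the sets {α_i(j−q/2,·) ≥ 1−ξ/4}, and then run the last q/2 blocks. Two independent chains of the same class meet at a representative at an exponential rate unless one of them leaks. This gives the stated law. ∎

Let 𝒦_r be the set of stochastic k×k matrices Λ for which some r-plan sends each state of X_i to X_l with probability Λ(i,l). It is a closed semigroup containing the identity. Put 𝒦 = ⋂𝒦_r. For k×k matrices, realizability refers to 𝒦_r.

A boundary j is *quiet* if an infinite neighbourhood of it in the section has infinitesimal leak. There, taking limits gives exact entry and exit matrices. We denote their class probabilities by α(j) and their laws by μ(j). Thus, for quiet j and j′:

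- Λ ∈ 𝒦_r gives the r-plan α(j)Λμ(j′);
- an r-plan P gives μ(j)Pα(j′) ∈ 𝒦_r.

## D The Induction Step

For an interval [j−d,j+d] in a section and i ≠ l, let b(i,l) be the probability that the chain from r_i(j−d) meets class l within the interval.

**Lemma D.1 (One round).** Let g, f be standard vectors on classes, with g(y) = 0. Suppose a = Σ_l a_j(y,l)g(l) equals e^(−ν) with ν infinite, and Σ_l a_j(y,l)f(l) ≥ −o(a). Let d ≥ ν², and let b be infinitesimal. Suppose N is a positive k×k matrix with unit diagonal such that, for distinct indices,

1. a_j(y,l) ≤ N(y,l) and Ng(y) = O(a);
2. b(i,l) ≤ e^(o(ν))N(i,l);
3. N(y,l)b(l,l′) ≤ e^(−Ω(ν))N(y,l′).

Then N is realizable at (y,g,f).

*Proof.* Apply Lemma B.1 to the factor from j to j₂ = j+d/2. The root is s = r_y(j), and the terminal vectors are α(j₂)g and α(j₂)f. Suffixes starting between elementary factors satisfy (A), because they are tame or covered by Lemma C.2.

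For x in the support of μ_i(j), put

Ñ(x,v) = min{ N(i,l) : l ≠ i, α_l(j₂,v) > 0 }.

Multiply this by e^(−√ν) when i = y and x ≠ s. Set all undefined entries to 1. Condition 2 gives M ≤ e^(o(ν))Ñ. A plan P for Ñ gives μ(j)Pα(j₂) for N, since the extra factor makes row s dominate the g-weight of class y.

It remains to find moves. Representatives are of three kinds.

- Those of class y have h ≤ e^(−ν+o(ν)).
- Those of a class l with g(l) > 0 have finite depth.
- The others have G ≪ W, by condition 3.

From a junction of depth τ, stop at the first boundary between elementary factors with depth at most τ/2. Discard paths that meet a representative or the end earlier. Away from the root, the discarded paths have balance close to −1 or weight at most e^(−ν+o(ν)). So the rest has weight Ω(e^(−τ)) and balance at least −1/√τ−1/τ.

At the root, conditions 1 and 3 show that the excursions not returning to y have G-weight (1+o(1))a, W-weight o(a) and positive balance. Paths that are stopped and later return to y have weight at most e^(−3ν/2+o(ν)). So the same conclusion holds.

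By (W1), only the first O(τ) blocks matter for the G-weight. The selection rule gives a point as in Lemma B.2, and Lemma A.4 makes the factor leading to it coarse. ∎

**Proof of (A).** It suffices to treat a section. Let 𝒬 be the set of generators Q with e^(tQ) ∈ 𝒦 for all t ≥ 0. By the Lie product formula, it is a closed convex cone. Let 𝒟_y be the compact convex set of laws π on the other classes such that the generator "jump from y according to π" belongs to 𝒬.

Fix a standard η > 0. Let a = Σ_l a_j(y,l) = e^(−ν). Call (j,y) *regular* if j is at least ν² from the ends of the section and

Σ_(|i−j|≤d) a_i ≤ d³a/η for all d ≥ 1.

We claim that if a is also infinitesimal, then π = st(a_j(y,·)/a) lies in 𝒟_y. Otherwise choose f with f·π ≥ 0 that is negative on 𝒟_y. Apply Lemma D.1 with g = 1 outside y, with N(y,l) = a, and with N(i,l) = a·e^(−√ν) for i ≠ y.

Letting the radius and tolerance tend to zero gives matrices I+x(Q+e_x) with x → 0 and e_x → 0. Here Q jumps from y according to some π′ with f·π′ ≥ 0. Their powers show that Q ∈ 𝒬, a contradiction.

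By overspill, there is a standard γ′ such that regular pairs with a ≤ γ′ have their law within η of 𝒟_y. For small γ′, the irregular pairs with a ≤ γ′ have total leak O(η). Indeed, Σ(2d+1)d^(−3) converges, and the pairs near the ends contribute O(Σ_d min(γ′,e^(−√d))).

Mark the ends of the section and the finitely many j with a_j > γ′. Add finitely many marks so that the leak between consecutive marks is at most η. Gaps of finite length are tame. In each infinite gap, choose boundaries j and j′ at finite distances from its ends to which Lemma C.2 applies, with ξ as small as we wish.

Let A be the leak of the gap. Up to O(A²+ξ), the matrix M_(jj′) consists of an entry, the class matrix I+Q, and an exit. Here Q sums the jumps a_i(y,·), each weighted by the probability of being at r_y(i).

So Q is within O(ηA) of 𝒬, apart from irregular pairs, and I+Q = e^Q+O(A²). Summing over the gaps puts the section within O(η) of 𝒮. ∎

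From now on, (A) holds for every factor of our word.

Fix a starting point (j₀,s), an interval J of later boundaries in a section, and an infinite τ. Let m_i^x(j) be the probability that the chain from (j₀,x) meets class i in J by time j, and write m_i = m_i^s. By (W2), this is comparable to the probability of being at r_i(j).

Let G be any function with values in [0,1] that is harmonic along the word, and let G(i) be its value at the representative of i. A bar denotes adding e^(−τ²).

**Lemma D.2 (Accumulation).** Fix a class y. Suppose an internal set of boundaries j ∈ J carries numbers p_j ≤ m_y(j)w_j such that

Σp_j ≥ V·e^(−o(τ)), R_j := V/(m_y(j)w_j) ≥ e^(Ω(τ)).

Then one of them, with R = R_j and d = ⌈log R⌉³, has [j−d,j+d] ⊆ J and the following properties.

(a) On this interval, all m̄_i^x and Ḡ(i) vary by bounded factors, and b(i,l)(1+Ḡ(l)/Ḡ(i)) ≤ R^(−1/2).

(b) For ω′ = o(τ), there is a matrix Λ with unit diagonal such that

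m̄_i^x Λ(i,l) ≤ e^(o(τ)) m̄_l^x, Λ(i,l)Ḡ(l) ≤ e^(o(τ)) Ḡ(i).

For l ≠ y, the entry Λ(y,l) is R·a_j(y,l) plus a term of at most e^(−ω′)m̄_l/m̄_y.

(c) Let g, f and a be as in Lemma D.1. Suppose L = −log(Ra) is O(τ) and Σm̄_l g(l) ≤ e^(o(τ))R·m_y·a. For sufficiently large ω′, the matrix Λ is realizable at (y,g,f) at every resolution with |L|+ω ≍ τ.

*Proof.* The m_i^x increase with time. By (W2), the G(i) decrease up to a factor 2n. So J splits into O(τ²) intervals on which all barred quantities vary by bounded factors.

The boundaries j within ⌈log R_j⌉³ of an end of their interval carry total p-weight at most V·e^(−Ω(τ)). Discard them. Some interval I still carries V·e^(−o(τ)).

Using values at one time of I, let e^(Δ(i,l)) be the largest of 1, Ḡ(l)/Ḡ(i) and the ratios m̄_i^x/m̄_l^x. Then Δ satisfies the triangle inequality. Put

ℓ_j = Σ_(i≠l) a_j(i,l)e^(Δ(i,l)),

counting only landings in I. We have Σ_I ℓ_j = O(1), because leaked mass is counted in m_l^x and its value is counted in G(i).

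So the numbers Σ_d d^(−3) Σ_(|i−j|≤d) ℓ_i also have sum O(1) over j ∈ I. By averaging, some remaining j has this number at most e^(o(τ))/R. Hence

a_j(y,l) ≤ e^(o(τ)−Δ(y,l))/R, b(i,l) ≤ e^(o(log R)−Δ(i,l))/R.

Off the diagonal, put N(i,l) = e^(−Δ(i,l)−ω′)/R, and add a_j(y,l) in row y. Put Λ = RN off the diagonal. This gives (a) and (b).

For (c), note that ν = log R+L ≍ log R. So N satisfies the conditions of Lemma D.1. Extend a given compression to the profile of N, and achieve it by N′ ∈ 𝒦_r with tolerance much smaller than a small standard η₂. Repeat N′ exactly

R′ = ⌈exp(−L̂−η₂τ̂)/N′g(y)⌉

times. With δ = st(Δ/τ), the off-diagonal entries satisfy

R′N′(i,l) ≤ exp(−τ̂(δ(i,l)+3η₂/4)).

Where δ is infinite, we obtain zero in the limit by sending the compressions of all numbers ≫ τ to infinity.

Paths with one class change contribute R′N′(i,l), up to a small relative error. By the triangle inequality, paths with more changes contribute O(exp(−τ̂(δ(i,l)+3η₂/2))). This is negligible against both the bound required for that entry and the g-weight. So the power achieves the compression with tolerance O(η₂). ∎

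**Lemma D.3.** Every word of rank k is coarse at scale τ at every entry of cost O(τ).

*Proof.* By Lemma A.2(a), it suffices to treat a section. By (W1), an excursion that matters lasts O(τ) blocks, so Lemma A.4 covers it. This reduces the claim to entries from s to a representative r_l(j). We induct on the number of classes i with m_i(j) ≥ m_l(j).

Split V = m_l(j) according to the excursion that first lands in l. If the initial excursion carries a constant fraction, use Lemma A.4 up to a likely landing time. The remaining factor has finite cost, so (A) covers it.

Otherwise, by (W3), a constant fraction comes from excursions starting at representatives r_y(i) with m_y(i) ≥ V/(2γ), for one class y. The induction hypothesis applies to these representatives.

If one start time has m_y(i)a_i(y,l) ≥ V·e^(−o(τ)), counting landings up to j, combine the induction hypothesis, Lemma A.4 and (A). If none has, apply Lemma D.2 with G = 1, and with intervals on which the m̄ vary by at most a factor 2. Then combine the induction hypothesis up to i−d/2, the matrix α(i−d/2)Λμ(i+d/2), and (A).

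By Lemma D.2(b), this product is at most e^(o(τ)) times the true matrix, apart from negligible terms. Its marked entry is at least V·e^(−o(τ)). ∎

**Proof of (B).** We may assume that the cost is infinite. Apply Lemma B.1 with Ñ = M, using (A) for suffixes. The root has positive balance. Fix a junction of infinite depth τ.

The *checkpoints* are this junction, the representatives in sections, and the points at the finitely many elementary boundaries not interior to a section. Stop at the first checkpoint of depth at most 2τ/3, or at the first elementary boundary of depth at most τ/2, whichever comes first. Paths that are never stopped have balance −1 and are discarded.

Each use of the selection rule below loses O(1/τ) in balance and a polynomial factor in weight. First select either the paths stopped at depth above τ/2 or the other ones.

*Paths stopped at depth above τ/2.* Select the stopping points of sufficient balance, which are junctions. By pigeonhole, restrict to one boundary point, or to representatives of one class and section whose depths have the same integer part. By (W2), the latest of them is reached with total weight e^(−τ+o(τ)). Lemma D.3 gives a move to it.

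*Paths stopped at depth at most τ/2.* Group them by their previous checkpoint, and select the groups of sufficient balance. Suppose one group has weight e^(−τ+o(τ)), counting all paths that reach its checkpoint. By (W1) and selection, we find a point as in Lemma B.2. Lemma D.3 supplies the coarse factor.

Otherwise apply Lemma D.2 to one class y and section, with V = e^(−τ). Here p_j is the weight of the group at r_y(j), and w_j is its weight when started there.

Continue the paths of the chosen group until they land. Discard landings after j+d/4, whose G-weight is negligible. Also discard landings of depth above 0.6τ, which carry at most a fraction e^(−τ/10) of the weight. By (W2), these include all returns to y. Take the landing classes as items and choose an endpoint.

If the chosen item is a class l of infinite depth, continue its paths until they meet r_l during [j+d/3,j+d/2]. By Lemma D.2(a), only negligible G-weight fails to do so. Some meeting point (j′,r_l) is therefore a junction, of the same depth up to O(1). If the chosen item is final, take j′ = j+d/2.

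By Lemma D.2(b), the cost of Λ is Ω(τ). Since m_l·G(l) = O(e^(−τ)) for every class, part (c) applies. Use Lemma A.2 to compose the coarse factor leading to r_y(j−d/2) with α(j−d/2)Λμ(j′), and set negligible entries to zero.

Conditions (M1) and (M2) follow from Lemma D.2(b) and the definition of R. For (M3), a state v in the support of μ_i(j′) has h(v) at most a constant times h at any retained landing time of class i. So (5) bounds the term R·a_j(y,i) when v has depth at most τ/3. Late landings and the remaining terms are smaller by a factor e^(−ω′+o(τ)). For deeper v, (M3) follows from (M1) and (M2).

In the final case, append the standard part of the rest of the word, as in Lemma B.2. Every junction of infinite depth thus has a move or a final move. Lemma B.1 gives (B), which completes the proof of Proposition 3.2. ∎
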